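# THE CAPACITY OF CHAIN OF THOUGHT UNDER RANDOM AND WORST-CASE TOKEN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much longer a chain of thought (CoT) must be when its tokens are corrupted and fed back to the model. For constant-depth, polynomial-width Transformers, at constant or logarithmic precision, the answer is an exchange rate that does not depend on the problem. Over a memoryless channel of Shannon capacity $C$, a budget of $T$ noisy tokens has the computational power of $CT$ clean bits. This holds up to a factor arbitrarily close to one and $O(\log N)$ extra tokens, where $N$ is the input length. Both directions are simulations and use no complexity assumption. We also find the rate against an all-knowing adversary with additive substitution costs. An adversary who rewrites a fraction $\varepsilon$ of the tokens imposes exactly the same rate as independent errors of probability $\varepsilon$. This equality fails for communication, even with feedback. The main ingredient is a deterministic compiler. On every noise sequence, each forward pass of the compiled model reconstructs a correct prefix of the clean chain in constant depth, and this prefix grows at the rate of the information actually delivered.

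## 1 INTRODUCTION

A model working through a long table keeps its intermediate results in the tokens it writes. Suppose that one of them is garbled, so that a row recorded as failing a filter now appears to pass. Every later forward pass reads the garbled note. The model has no private record of what it meant to write, and a constant-depth pass cannot in general replay its reasoning from the start. It can write corrections, but these may be garbled too.

Anonymous (2026) formalize this feedback channel in their study of Nested Logical Filtering (NLF), the task of evaluating a Boolean query on each row of a table. They show that an $n$-bit answer read directly from noisy tokens is correct with probability exponentially small in $n$. They also show that $O(n\log n)$ tokens and a majority vote restore reliability. Their noise results allow an unrestricted generator, which can recompute the answer at every step and has no need to reason. Two questions remain for a Transformer, which does need its chain. How many noisy tokens replace one clean token? Does the number change when an adversary chooses the errors?

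We first settle the worst case (Section 3). Let the vocabulary have $q$ symbols, and let an adversary who knows the input and the weights rewrite any fraction $\varepsilon<1-1/q$ of the tokens. Then one noisy token is worth $1-H_q(\varepsilon)$ clean tokens, where $H_q$ is the $q$-ary entropy. Every clean chain can be protected at this rate. Conversely, every protected chain can be compressed into a clean one at this rate. With $2^{17}$ symbols, surviving the corruption of one token in ten takes about $15\%$ more tokens. With two symbols and $40\%$ corruption, it takes about $35$ times as many. In the second setting no feedback code of positive rate exists (Berlekamp, 1964). A Transformer can therefore reason at a constant rate through noise that rules out constant-rate communication.

We then treat random noise (Section 4). For every memoryless channel, the exchange rate is the Shannon capacity. For independent substitutions this is again $1-H_q(\varepsilon)$, and we also determine the optimal error exponent. For full NLF answers, the optimal constant replaces the logarithmic overhead of majority voting.

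**Relation to prior work.** The theory of CoT expressiveness (Merrill & Sabharwal, 2024; Li et al., 2024) and of CoT length (Amiri et al., 2025; Tomlinson et al., 2026; Le et al., 2026) assumes that tokens are stored faithfully. Raju & Netrapalli (2026) model the errors of Transformers. We know of no earlier capacity theorem for computation by CoT. Interactive coding protects protocols with constant overhead (Schulman, 1996; Braverman & Efremenko, 2014), but its parties have reliable private memory, and its rate can fall below Shannon capacity (Kol & Raz, 2013). List decoding attains the rate $1-H_q(\varepsilon)$ for a message known in advance (Elias, 1991).

Closest to our compiler are the feedback schemes of Shayevitz & Feder (2009) and Lomnitz & Feder (2011). They attain empirical information rates using shared randomness and decoders with no depth restriction. We borrow their idea of transmitting until enough evidence has arrived. What is new is a deterministic way to recover the entire history in constant depth despite forged transmissions. Our converse for random noise adapts the reverse Shannon theorem (Bennett et al., 2002; Harsha et al., 2010). All proofs follow the references.

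## 2 PROBLEM AND SETTING

Fix a vocabulary $\Sigma$ of size $q\ge2$. Logarithms are binary unless a base is shown. All budgets are polynomially bounded in the input length $N$. Constructions are given for large $N$, since a lookup table handles the other lengths.

**Definition 2.1 (Noisy chain of thought).** A *generator* $G$ maps an input $x\in\{0,1\}^N$ and a token string to a token. In a run with budget $T$, the generator intends
$$W_t=G(x,R_{<t}),\qquad 1\le t\le T,$$
and the environment appends a realized token $R_t$. The *decision* is $G(x,R_{1:T})$. The run is *clean* if $R_t=W_t$ throughout. Its transcript is then the *clean chain* $y=y(x)$.

The decision token is neither corrupted nor counted. This convention isolates the cost of reasoning. Section 4.3 removes it for random noise. A *random-seed* generator also receives a fresh uniform word of $O(\log N)$ bits when it selects each token, and later steps cannot see that word. Other generators are *fixed-seed*.

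**Noise models.** A *worst-case* model consists of a cost $d:\Sigma^2\to\mathbb Z_{\ge0}$ with $d(a,a)=0$ and an allowance $\varepsilon>0$. It permits every run with $\sum_t d(W_t,R_t)\le\varepsilon T$. The *Hamming cost* charges one for each substitution. A *random* model is a memoryless channel $\Gamma$ on $\Sigma$, which draws $R_t$ from $\Gamma(\cdot\mid W_t)$. The channel $\mathcal N_\varepsilon$ of Anonymous (2026) replaces a token, with probability $\varepsilon$, by a uniformly chosen different one.

We write $\mathsf{CoT}[T]$ for the languages decided in clean runs by a fixed-seed Transformer with budget at most $T$. The class $\mathsf{CoT}^{d,\varepsilon}[T]$ requires a correct decision in every permitted run.

**Transformer models.** We consider non-uniform causal Transformers of constant depth and polynomial width. The *log-precision* model is that of Anonymous (2026). The *constant-precision* model uses the fixed-point arithmetic of Li et al. (2024). Their generators are exactly those with non-uniform $\mathsf{TC}^0$ and $\mathsf{AC}^0$ circuits, respectively (Lemma A.1). Every result below holds in each model.

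**Wrappers.** A *wrapper* of $G$ is a generator whose steps are computed by polynomial-size, constant-depth AND/OR/NOT circuits with one layer of parallel calls to $G$. Both Transformer models are closed under taking wrappers.

## 3 CAPACITY UNDER WORST-CASE NOISE

Table 1 summarizes the exchange rates established in this section and the next.

| Noise | Clean tokens per noisy token | Guarantee with $S$ noisy tokens |
|---|---|---|
| Worst-case fraction $\varepsilon$ | $1-H_q(\varepsilon)$ | Always correct |
| Worst-case cost $(d,\varepsilon)$ | $C(d,\varepsilon)/\log q$ | Always correct |
| Independent substitutions $\mathcal N_\varepsilon$ | $1-H_q(\varepsilon)$ | Failure $e^{-\Omega(S)}$ |
| Memoryless channel of capacity $C$ | $C/\log q$ | Failure $e^{-\Omega(S)}$ |

Table 1: Each rate is approached by a simulation in each direction. The last column concerns the protection of a fixed-seed chain. The converses in the last two rows produce random-seed chains.

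### 3.1 THE EXCHANGE RATE

For $\lambda\ge0$, use the minimax theorem to define $g(\lambda)$ by
$$2^{-g(\lambda)}=\min_P\max_b\sum_aP(a)2^{-\lambda d(a,b)}=\max_Q\min_a\sum_bQ(b)2^{-\lambda d(a,b)},\tag{1}$$
where $P$ and $Q$ range over distributions on $\Sigma$. Set
$$C(d,\varepsilon)=\max_{\lambda\ge0}\,\big(g(\lambda)-\lambda\varepsilon\big).$$
The maximum exists because $g$ is continuous and $0\le g\le\log q$.

**Theorem 3.1 (Worst-case capacity).** *Suppose $\kappa=C(d,\varepsilon)/\log q>0$. For every budget $T$ and every fixed $\eta>0$:*

*(a)* $\mathsf{CoT}[T]\subseteq\mathsf{CoT}^{d,\varepsilon}\big[(1+\eta)T/\kappa+O(\log N)\big]$.

*(b)* $\mathsf{CoT}^{d,\varepsilon}[T]\subseteq\mathsf{CoT}\big[(1+\eta)\kappa T\big]$.

*For the Hamming cost and $\varepsilon<1-1/q$, the rate is $\kappa=1-H_q(\varepsilon)$, where*
$$H_q(\varepsilon)=\varepsilon\log_q(q-1)-\varepsilon\log_q\varepsilon-(1-\varepsilon)\log_q(1-\varepsilon).$$

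The adversary may spend its allowance anywhere. It can overwrite the end of the chain or imitate the model for long stretches. Part (b) covers every robust Transformer, whatever method of error correction it uses. The theorem thus fixes the price of noise even for problems such as NLF whose optimal clean budget is unknown.

### 3.2 A COMPILER FOR EVERY NOISE SEQUENCE

Part (a) follows from a statement that involves no noise model. Fix a distribution $P$ on $\Sigma$. A *score* is a map $\sigma:\Sigma^2\to[0,\infty)$ with $\sum_aP(a)\sigma(a,b)\le1$ for every $b$. For equally long strings $\mathbf a,\mathbf b$, with all symbols of $\mathbf a$ in the support of $P$, define their *evidence* by
$$\mathrm{Ev}(\mathbf a,\mathbf b)=\max_\sigma\sum_i\log\sigma(a_i,b_i).$$
This is at least their length times their empirical mutual information.

**Theorem 3.2 (Universal compiler).** *Fix $P$, $\eta>0$, and budgets $T,S$. Every fixed-seed generator $G$ with clean chain $y\in\Sigma^T$ has a fixed-seed wrapper with the following property. For every $x$, every $t\le S$, and every $R\in\Sigma^t$, its pass on $(x,R)$ reconstructs a prefix of $y$. Either this prefix is all of $y$ and the wrapper returns $G(x,y)$, or its length is at least*
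$$(1-\eta)\frac{\mathrm{Ev}(W_{1:t},R)}{\log q}-O\!\left(\log N+\frac S{\log N}\right).$$
*Here $W_{1:t}$ are the wrapper's intended tokens along $R$. The prefix never shrinks as $R$ is extended, and the intended tokens lie in the support of $P$ until it is complete.*

With $P$ uniform, a single wrapper serves all substitution rates at once. Noise can slow it down but cannot make it accept a wrong step.

The construction cuts $y$ into chunks of $O(\log N)$ tokens and sends each in a packet. A packet is transmitted until some interval of the transcript gives enough evidence for it. The adversary can forge packets, so each chunk has several candidate values. A pass can check one proposed history in parallel, but it cannot try every combination of candidates. Pointers from each packet to its predecessor would leave few histories to check. Following them, however, would be a long sequential computation.

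Two devices remove this obstacle. First, every chunk position has only polylogarithmically many *seats*, whose prices, paid in repeated packets, double from level to level. To delay the true packet, the adversary must send far more packets than the model does. Second, each packet carries two backward links, so that any earlier chunk is reached in $O(\log^2N)$ hops through positions known in advance. Each chunk of a candidate history is then found by a walk in a graph of polylogarithmic size, which takes constant depth.

The transcript alone need not determine the history. The model singles out the true one by checking it against the input. This is why Berlekamp's bound, which concerns a receiver who sees only the transcript, does not apply.

### 3.3 NO GENERIC SPEEDUP

An exact constant would say little if every chain could be shortened by a constant factor. No wrapper can do this while retaining the chain. For $y\in\Sigma^T$, let $G_y$ return the next symbol of $y$ on each proper prefix of $y$, and a fixed symbol on other strings.

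**Proposition 3.3.** *Consider a circuit with $r$ layers of at most $J$ oracle calls each. Suppose that for every $y\in\Sigma^T$ it outputs $y$ when given the oracle $G_y$ and some string of $T'$ tokens. Then $T'\ge T-r\log_q(1+qJ)$.*

## 4 RELIABILITY UNDER RANDOM NOISE

### 4.1 SHANNON CAPACITY

Success probabilities below refer to deciding a fixed language, and are compared input by input.

**Theorem 4.1 (Capacity under random noise).** *Let $\Gamma$ have Shannon capacity $C>0$ bits, put $\kappa=C/\log q$, and fix $\eta,c>0$.*

*(a) Every fixed-seed Transformer with clean budget $T$ has a wrapper with budget $S=(1+\eta)T/\kappa+O(\log N)$ over $\Gamma$ that makes the same decision with probability $1-e^{-\Omega(S)}$. A random-seed Transformer can be simulated within such a budget with a loss of at most $N^{-c}$ in success probability.*

*(b) Every Transformer with budget $T$ over $\Gamma$, under either seed convention, can be simulated by a clean random-seed Transformer with budget $(1+\eta)\kappa T+O(\log N)$, with a loss of at most $N^{-c}$ in success probability.*

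Thus a memoryless channel affects computational power only through its capacity. Part (b) does not follow from an entropy bound on the answer, since the answer is a single bit.

### 4.2 THE ERROR EXPONENT

Running below capacity buys reliability. Write $\mathrm{KL}(\delta\|\varepsilon)$ for the binary relative entropy.

**Corollary 4.2.** *Fix $0<\varepsilon<\delta<1-1/q$ and $\eta,\gamma>0$, and put $\kappa=1-H_q(\delta)$.*

*(a) Every language in $\mathsf{CoT}[T]$ is decided over $\mathcal N_\varepsilon$ with $S=(1+\eta)T/\kappa+O(\log N)$ tokens and failure probability at most $2^{-S\,\mathrm{KL}(\delta\|\varepsilon)}$.*

*(b) Suppose a Transformer decides a language over $\mathcal N_\varepsilon$ with $S\to\infty$ tokens and failure probability at most $2^{-S(\mathrm{KL}(\delta\|\varepsilon)+\gamma)}$. Then a clean random-seed Transformer decides it with $(1+\eta)\kappa S+O(\log N)$ tokens and success $1-o(1)$.*

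The exponent of CoT on this channel is therefore the sphere-packing exponent, at every positive rate below capacity.

### 4.3 FULL ANSWERS

Anonymous (2026) read a full answer through an *extractor*, a constant-depth circuit that sees the transcript but not the input. Under random noise, ordinary block codes give this interface the same rate, with polynomially small failure.

**Proposition 4.3 (Transcript-only delivery).** *Keep the notation of Theorem 4.1.*

*(a) A clean fixed-seed system with budget $T$ and an extractor can be simulated over $\Gamma$ with budget $(1+\eta)T/\kappa+O(\log N)$. The new extractor sees only realized tokens and returns the same answer with probability at least $1-N^{-c}$.*

*(b) Consider NLF on a uniformly random Boolean column of $n$ rows, with the query that selects the ones. A budget of $(1+\eta)n/C$ tokens suffices for success $1-o(1)$. With $(1-\eta)n/C$ tokens, every generator and extractor have success $e^{-\Omega(n)}$.*

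Part (a) applies to the exact full-NLF solver of Anonymous (2026, Proposition 3.3) and protects its reasoning as well as its answer. Part (b) is Shannon's theorem with its strong converse, stated in this setting.

## 5 CONCLUSION

Token noise changes the length of a chain of thought by a factor that depends on the noise and not on the problem. The factor is given by Shannon capacity for memoryless channels and by an explicit minimax formula for adversaries with additive costs. For substitutions the two coincide. Even constant-precision Transformers, whose passes cannot compute majority, attain these rates. Appendix E describes the scope of the results.

# APPENDIX

Appendix A collects standard tools. Appendix B builds the compiler. Appendices C and D treat worst-case and random noise. Implicit constants may depend on $q$, $P$, the noise model, the fixed accuracy parameters, and the polynomial bounds on the budgets.

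## A TRANSFORMERS AND CIRCUIT TOOLS

**Lemma A.1.** *A fixed-seed generator is realized by a log-precision Transformer family if and only if its steps have non-uniform $\mathsf{TC}^0$ circuits with common size and depth bounds. The same holds for constant precision and $\mathsf{AC}^0$.*

*Proof.* The simulations by circuits are Lemma A.5 of Anonymous (2026) and Theorem 3.1 of Li et al. (2024). They hold for every fixing of the seeds, because token selection is a function of $O(\log N)$ score bits.

We recall the standard converse. The embedding and one feed-forward layer store at each position the one-hot vector of the pair (position, token). A head with all scores zero gives every position the same rounded weight. At constant precision the denominator saturates, so this weight is at least a positive constant. With sufficient logarithmic precision it is at least inverse polynomial. Each output coordinate has at most one nonzero term. After rescaling and clipping by ReLUs, the last position therefore holds the whole prefix exactly.

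Further layers evaluate the circuits for all prefix lengths and select the relevant one. A NOR gate is $\mathrm{relu}(1-\sum_i z_i)$, which remains correct under saturation. At logarithmic precision, integer sums $z$ are exact, and $\mathbf 1[z\ge a]=\mathrm{relu}(z-a+1)-\mathrm{relu}(z-a)$. □

Our random-seed constructions use their seeds only to choose between two fixed symbols with a fair coin during the first $O(\log N)$ steps. This is an admissible selection rule.

**Lemma A.2.** *The following have polynomial-size, constant-depth AND/OR/NOT circuits.*

*(a) Any function of $O(\log N)$ bits with polynomially many output bits.*

*(b) The number of ones among polynomially many bits, capped at $O(\log^2N)$.*

*(c) The composition of $O(\log^2N)$ maps on a set of size $\Lambda=O(\log^3N)$, given as tables.*

*(d) Using one layer of calls to $G$, the clean continuation of a given transcript by $O(\log N)$ tokens.*

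*Proof.* For (a), use a truth table. Part (b) is the theorem that polylogarithmic thresholds lie in $\mathsf{AC}^0$ (Ajtai & Ben-Or, 1984; Fagin et al., 1985).

For (c) we follow Nepomnjaščiĭ (1970). Let $r=\lceil\sqrt{\log N}\rceil$, so that $\Lambda^r\le N$. The statement that $r$ given maps carry one element to another is an OR, over at most $N$ trajectories, of ANDs of table entries. Five rounds of this construction compose $r^5\ge\log^{5/2}N$ maps.

For (d), test all polynomially many continuations in parallel, as in Li et al. (2024). Exactly one agrees with $G$ at each of its positions. □

**Lemma A.3 (After Newman, 1991).** *Let $\omega$ be random, and let $p_x(\omega)\in[0,1]$ for $x\in\{0,1\}^N$. Let $\mu$ be a distribution on a finite set with $\max_u\mu(u)\le\delta^2/N$. There are values $\omega_u$ such that $\sum_u\mu(u)p_x(\omega_u)\ge\mathbb E\,p_x(\omega)-\delta$ for every $x$.*

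*Proof.* Draw the $\omega_u$ independently. By Hoeffding's inequality, a given $x$ fails with probability at most $\exp(-2\delta^2/\sum_u\mu(u)^2)\le e^{-2N}$. Take a union bound over $x$. □

## B THE UNIVERSAL COMPILER

### B.1 Evidence

Let $\beta=\max\{\log(1/P(a)):P(a)>0\}$.

**Lemma B.1.** *Evidence is nonnegative, is subadditive under concatenation, and is at most $\beta$ on strings of length one. It depends only on the $q^2$ joint counts of the two strings. For a fixed $\mathbf b\in\Sigma^\ell$,*
$$\Pr_{\mathbf a\sim P^{\otimes\ell}}\big[\mathrm{Ev}(\mathbf a,\mathbf b)\ge\theta\big]\le(\ell+1)^{q^2}2^{-\theta}.$$

*Proof.* The constant $1$ is a score, a maximum of sums is at most the sum of the maxima, and $\sigma(a,b)\le1/P(a)$. By Gibbs' inequality, the maximum is attained at $\sigma(a,b)=\hat p(a\mid b)/P(a)$, where $\hat p$ is the empirical conditional frequency. This score is determined by the joint counts, so at most $(\ell+1)^{q^2}$ scores arise. Each fixed score satisfies $\mathbb E\prod_i\sigma(a_i,b_i)\le1$. Apply Markov's inequality and a union bound. □

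### B.2 Packets and the codebook

Put
$$w=\lceil\log^2N\rceil,\qquad V=\lceil S\log q\rceil,\qquad \mathcal U=\{0,\dots,\lfloor\log V\rfloor\}\times[w].$$
The elements of $\mathcal U$ are *seats*, and $|\mathcal U|=O(\log^3N)$. Let $k=\Theta(\log N)$ be chosen below. Pad $y$ with a fixed symbol and cut it into chunks $z_1,\dots,z_M\in\Sigma^k$, where $M=\lceil T/k\rceil$. When checking a padded position, we compare with the fixed symbol instead of with $G$.

A *record* is a triple $\rho\in\Sigma^k\times\mathcal U\times\mathcal U$, consisting of a payload and two links. A *packet* is a triple $v=(h,\rho,j)$, where $h\in[M]$ is an *address* and $j\in[V+1]$ is a *copy number*. Let $\mathcal P$ be the set of packets, and put
$$\theta=\log\!\big(2|\mathcal P|\,Sw\,(w+1)^{q^2}\big).$$
Since $|\mathcal P|=Mq^k|\mathcal U|^2(V+1)$, we have $\theta+\beta\le k\log q+c_1\log N$ for a constant $c_1$ independent of $k$. Choose $k=\lceil c_1\eta^{-1}\log N\rceil$. Then $|\mathcal P|$ is polynomial in $N$, and
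$$\theta+\beta\le(1+\eta)\,k\log q.\tag{2}$$

A *codebook* assigns a symbol $\chi_s(v)$ in the support of $P$ to each time $s\in[S]$ and each packet $v$. Given a realized transcript $R$, packet $v$ is *heard by time $t$* if some interval $I\subseteq[t]$ of length at most $w$ satisfies $\mathrm{Ev}(\chi_I(v),R_I)\ge\theta$. A packet that has been heard remains heard.

**Lemma B.2.** *There is a codebook under which at most $V$ packets are heard, for every $R\in\Sigma^S$.*

*Proof.* Draw all symbols $\chi_s(v)$ independently from $P$, and fix $R$. There are at most $Sw$ intervals, so by Lemma B.1 each packet is heard with probability at most $1/(2|\mathcal P|)$. These events are independent across packets. The probability that some $V+1$ packets are all heard is therefore at most $2^{-V-1}$. There are $q^S\le2^V$ transcripts, so a union bound finishes the proof. □

Fix such a codebook. Its guarantee covers every transcript, including one chosen by an adversary who knows the codebook.

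### B.3 Seats and true records

A record $\rho$ *reaches level $i$* at address $h$ when all the packets $(h,\rho,1),\dots,(h,\rho,2^i)$ have been heard. By Lemma B.2, only levels $i\le\log V$ can be reached. For each address and level, order the records by the time at which they reach that level, breaking ties lexicographically. The first $w$ receive the seats $(i,1),\dots,(i,w)$ of that address.

A record holding a seat is *seated*, and its *name* is its seat of least level. Levels are reached in order, and the outcome at a level is decided when it is reached. Hence names never change. Distinct records at one address have distinct names. Write $\mathsf L_t[h,u]$ for the record with name $u$ at address $h$ at time $t$, if there is one. All these objects are functions of $R_{1:t}$ alone.

Let $\mathrm{low}(h)$ be the largest power of two dividing $h$, and write $h^-=h-\mathrm{low}(h)$. Fix a dummy name $u^*_0\in\mathcal U$. The *true records* are defined inductively. Once the true records at addresses $1,\dots,h-1$ are seated, with names $u_1^*,\dots,u_{h-1}^*$, set
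$$\rho_h^*=\big(z_h,\;u^*_{h-1},\;u^*_{h^-}\big).$$
Let $H_t$ be the largest $h\in\{0,\dots,M\}$ such that $\rho_1^*,\dots,\rho_h^*$ are defined and seated at time $t$. Since names never change, neither do true records, and $H_t$ is nondecreasing.

**The wrapper.** Consider the pass on $(x,R_{1:t})$. If $H_t=M$, it returns $G(x,y)$. Otherwise put $h=H_t+1$, and let $j$ be least such that $(h,\rho_h^*,j)$ has not been heard. Such a $j\le V+1$ exists by Lemma B.2. This packet $v$ is *current* at step $t+1$, and the wrapper intends $\chi_{t+1}(v)$.

### B.4 Constant-depth reconstruction

The links form a binary linking scheme of the kind used for time-stamping by Buldas et al. (1998).

**Lemma B.3.** *For all $1\le e\le h\le M$ there is a route from $h$ to $e$ with $O(\log^2N)$ steps, each of the form $a\mapsto a-1$ or $a\mapsto a^-$.*

*Proof.* At an address $a>e$, move to $a^-$ if $a^-\ge e$. Otherwise call $a$ *blocked* and move to $a-1$. After a blocked address $a$, the route stays strictly between $a^-$ and $a$, where all values of $\mathrm{low}$ are smaller than $\mathrm{low}(a)$. So at most $\log M+1$ addresses are blocked. Every other step clears a one from the binary expansion, so at most $\log M+1$ such steps occur consecutively. □

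**Lemma B.4.** *A polynomial-size, constant-depth circuit with one layer of calls to $G$ computes $H_t$, the chunks $z_1,\dots,z_{H_t}$, and the wrapper's next token from $(x,R_{1:t})$.*

*Proof.* The circuit has four stages.

*Computing the table.* For each packet and each interval of length at most $w$, compute the joint counts by Lemma A.2(b). Compare the evidence with $\theta$ by Lemma A.2(a). ORs and ANDs of these bits tell, for every $s\le t$, which packets are heard and which levels are reached by time $s$. In constant depth they also tell whether one record precedes another at a given address and level. Counting predecessors up to $w$ gives all seats, hence all names and the table $\mathsf L_t$.

*Following links.* Treat every pair $(h,u)\in[M]\times\mathcal U$ as a candidate. For each $e\in[h]$, follow the route of Lemma B.3 from $h$ to $e$, starting with the name $u$. A step from $a$ to $a-1$ replaces the present name $u'$ by the first link of $\mathsf L_t[a,u']$. A step to $a^-$ uses the second link. A missing entry gives $u_0^*$. Call the final name $u_e$, and put $u_0=u_0^*$.

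The addresses on the route depend only on $h$ and $e$. Thus $u_e$ is obtained by composing $O(\log^2N)$ maps on $\mathcal U$ whose tables lie on fixed wires of the first stage. Lemma A.2(c) computes it, in parallel for all $h,u,e$.

*Checking candidates.* A candidate *passes* if:

1. for every $e\in[h]$, the record $\mathsf L_t[e,u_e]$ exists and has links $u_{e-1}$ and $u_{e^-}$;
2. in the concatenation of the payloads of these records, every token agrees with $G$ applied to $x$ and the preceding tokens.

We claim that $(h,u)$ passes if and only if $h\le H_t$ and $u=u_h^*$. Under these conditions every step of every route leads from a true name to a true name, so $u_e=u_e^*$ for all $e$ and both tests hold. Conversely, suppose that the candidate passes. The second test forces the payloads to be $z_1,\dots,z_h$. By induction on $e$, the first test then gives $\mathsf L_t[e,u_e]=\rho_e^*$. This record is therefore seated, with name $u_e^*=u_e$. The claim follows.

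*Producing the token.* Add an empty candidate with $h=0$, which always passes. In the same oracle layer, extend every candidate with $h<M$ by one chunk using Lemma A.2(d), and evaluate the decision for every candidate with $h=M$. Select the passing candidate with the largest $h$. It supplies $H_t$, the chunks, and either $G(x,y)$ or all fields of $\rho^*_{H_t+1}$. The least unheard copy number comes from the first stage, and the codebook symbol is a table lookup. □

### B.5 Proof of Theorem 3.2

By Lemma B.4, the generator above is a wrapper, and it reconstructs the prefix $z_1\cdots z_{H_t}$. It remains to bound $H_t$ from below when $H_t<M$. In this case each of the steps $1,\dots,t$ has a current packet. Divide these steps into maximal *runs* with the same current packet.

Let $n_h$ be the number of packets with address $h$ heard by time $t$, so that $\sum_hn_h\le V$. The current address never decreases. While it equals $h$, the record is $\rho_h^*$ and the copy number never decreases. The number of runs at address $h$ is therefore at most the largest copy number $j$ used there.

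Suppose $j\ge2$. When copy $j$ was current, copies $1,\dots,j-1$ had been heard and $\rho_h^*$ had no seat. It had reached level $i=\lfloor\log(j-1)\rfloor$, so $w$ other records held the seats of that level. Each of them had at least $2^i\ge j/2$ heard copies. Hence $n_h\ge wj/2$. In all cases, address $h$ has at most $1+2n_h/w$ runs. Only addresses $h\le H_t+1$ have been current, so there are at most $H_t+1+2V/w$ runs in total.

Cut the runs into pieces of length at most $w$, which adds at most $S/w$ pieces. Consider a piece whose last step is $s$. Its packet was not heard by time $s-1$. The piece without its last step thus has evidence below $\theta$, and the whole piece has evidence at most $\theta+\beta$. Subadditivity and (2) give
$$\mathrm{Ev}(W_{1:t},R)\le\Big(H_t+1+\frac{2V+S}{w}\Big)(1+\eta)\,k\log q.$$
The reconstructed prefix has length $kH_t$. Since $k=O(\log N)$, $V=O(S)$, and $w\ge\log^2N$, rearranging gives the stated bound. □

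## C WORST-CASE NOISE

Write $C=C(d,\varepsilon)$ throughout this appendix.

### C.1 Protecting a clean chain

*Proof of Theorem 3.1(a).* Choose $\lambda$ attaining $C$, and $P$ attaining the first expression in (1). Then $\sigma(a,b)=2^{g(\lambda)-\lambda d(a,b)}$ is a score. Apply Theorem 3.2 with this $P$ and an accuracy $\eta'$ satisfying $(1-2\eta')(1+\eta)\ge1$. Suppose that a permitted run of length $S$ ends with an incomplete prefix. Then
$$\mathrm{Ev}(W,R)\ge Sg(\lambda)-\lambda\sum_td(W_t,R_t)\ge SC.$$
For large $N$, the prefix therefore has length at least $(1-2\eta')\kappa S-O(\log N)$. This is at least $T$ for a suitable $S=(1+\eta)T/\kappa+O(\log N)$, a contradiction. So every permitted run ends with the decision $G(x,y)$. □

For the Hamming cost, uniform $P$ and $Q$ in (1) give $2^{-g(\lambda)}=(1+(q-1)2^{-\lambda})/q$. The concave function $g(\lambda)-\lambda\varepsilon$ is maximized at $2^{-\lambda}=\varepsilon/((1-\varepsilon)(q-1))$, which is below one when $\varepsilon<1-1/q$. Its value there is $(1-H_q(\varepsilon))\log q$.

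### C.2 Compressing a robust chain

The clean generator will play the adversary and steer the noisy transcript into a small set of blocks. It must succeed even though the simulated generator reacts to each substitution.

A *strategy* is a map $f:\Sigma^{<\ell}\to\Sigma$. A block $\mathbf b\in\Sigma^\ell$ is *affordable* for $f$ if $\sum_id(f(\mathbf b_{<i}),b_i)\le\varepsilon\ell$. The next proof uses a quadratic potential, as in Blackwell (1956).

**Lemma C.1.** *Fix $\gamma>0$. For all large integers $B$, with $\ell=B^3$, there is a distribution $\mu$ on $\Sigma^\ell$ under which the affordable blocks of every strategy have probability at least $2^{-\ell(C+\gamma)}$.*

*Proof.* The function $C(d,\cdot)$ is convex and finite on $(0,\infty)$, hence continuous. Choose $\varepsilon'\in(0,\varepsilon)$ with $C'=C(d,\varepsilon')\le C+\gamma/2$. Let $d_*$ be an integer bounding $\varepsilon$ and all costs.

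Divide a block into $B^2$ segments of length $B$. For a strategy $f$, let $e_i$ be the cost of the first $i$ segments minus $\varepsilon'iB$. Put
$$\Phi(e)=\frac{\max(e,0)^2}{2B^2},\qquad \lambda_i=\Phi'(e_i)\ge0.$$
Costs are integers, so $\lambda_i$ lies in a set $\Lambda_i$ of at most $d_*\ell+1$ values that does not depend on $f$. Let $Q_\lambda$ attain the second expression in (1). Under $\mu$ the segments are independent. Segment $i+1$ is drawn by choosing $\lambda$ uniformly from $\Lambda_i$ and then sampling from $Q_\lambda^{\otimes B}$.

Fix $f$, condition on the first $i$ segments, and put $\Delta=e_{i+1}-e_i$. The next segment uses $\lambda=\lambda_i$ with probability at least $1/(d_*\ell+1)$. Each intended symbol is determined before the corresponding realized symbol is drawn. Applying (1) symbol by symbol gives
$$\mathbb E\,2^{-\lambda_i\Delta}\ge\frac{2^{-B(g(\lambda_i)-\lambda_i\varepsilon')}}{d_*\ell+1}\ge\frac{2^{-BC'}}{d_*\ell+1}.$$
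Since $\Phi'$ is $B^{-2}$-Lipschitz and $|\Delta|\le d_*B$, we also have $\Phi(e_{i+1})\le\Phi(e_i)+\lambda_i\Delta+d_*^2/2$. Iterating over the segments yields
$$\mathbb E_\mu\,2^{-\Phi(e_{B^2})}\ge2^{-\ell C'-O(B^2\log B)}.$$
The integrand is at most one on affordable blocks. On other blocks $e_{B^2}>(\varepsilon-\varepsilon')\ell$, so it is at most $2^{-(\varepsilon-\varepsilon')^2B^4/2}$. The affordable blocks therefore have probability at least
$$2^{-\ell C'-O(B^2\log B)}-2^{-(\varepsilon-\varepsilon')^2B^4/2}\ge2^{-\ell(C+\gamma)}$$
for large $B$. □

*Proof of Theorem 3.1(b).* Let $G$ decide a language in all permitted runs of length $T$. Take $B=\lceil(K\log N)^{1/3}\rceil$ and $\ell=B^3$, for a constant $K$ chosen below. Draw
$$J=\big\lceil2^{\ell(C+\gamma)}(N+T\log q+2)\big\rceil$$
independent blocks from the distribution of Lemma C.1.

Each pair $(x,\mathbf r)$ with $|\mathbf r|\le T-\ell$ defines the strategy $\mathbf b\mapsto G(x,\mathbf r\mathbf b)$. There are at most $2^{N+1}q^T$ such pairs. For each, the probability that no drawn block is affordable is at most $e^{-(N+T\log q+2)}$. Hence some list of $J$ blocks contains an affordable block for every pair. Hard-wire this list, which has polynomial size.

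The clean generator writes $\lfloor T/\ell\rfloor$ indices into the list, each with $\lceil\log_qJ\rceil$ tokens. In a pass, it looks up the completed indices and concatenates their blocks to obtain $\mathbf r$. It calls $G$ in parallel on $\mathbf r$ followed by every proper prefix of every listed block. Affordability of a block is then a function of $O(\log N)$ bits. The generator selects the first affordable block and emits the next digit of its index.

The decision pass extends $\mathbf r$ to length $T$ without substitutions, using Lemma A.2(d), and returns the decision of $G$. The simulated run costs at most $\varepsilon T$, so this decision is correct.

For a constant $c_2$ independent of $K$, the number of tokens written is at most
$$\frac T\ell\Big(\frac{\ell(C+\gamma)}{\log q}+c_2\log N\Big)\le T\Big(\kappa+\gamma+\frac{c_2}K\Big).$$
Choose $\gamma$ and $1/K$ small enough that this is at most $(1+\eta)\kappa T$. □

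### C.3 Proof of Proposition 3.3

In one layer, consider the longest query that is a proper prefix of $y$, if there is one. Its index and its answer determine all answers in that layer. Indeed, the answers on its prefixes can be read from it, and every other query receives the fixed symbol. Each layer thus has at most $1+qJ$ possible outcomes, given the circuit's input and the earlier layers. The circuit has at most $q^{T'}(1+qJ)^r$ possible outputs, and these must include all $q^T$ strings. □

## D RANDOM NOISE

We use two classical facts (Gallager, 1968, Sections 4.5 and 5.6).

- There is an input distribution $P$, with output distribution $Q$, such that $\mathrm{KL}(\Gamma(\cdot\mid a)\|Q)\le C$ for all $a$, with equality on the support of $P$.
- At any fixed rate below $C$, there are block codes of length $\ell$ with maximal error probability $2^{-\Omega(\ell)}$.

Put $\iota_t=\log(\Gamma(R_t\mid W_t)/Q(R_t))$. These variables are almost surely bounded by a constant. Conditioned on the past and on $W_t$, the mean of $\iota_t$ is at most $C$. For every generator, Azuma's inequality gives
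$$\Pr\Big[\sum_{t\le s}\iota_t>Cs+a\Big]\le e^{-\Omega(a^2/s)}.\tag{3}$$
If all intended tokens lie in the support of $P$, the conditional mean equals $C$ and the same bound holds for the lower tail.

### D.1 Proof of Theorem 4.1(a)

Apply Theorem 3.2 with $P$ and a small accuracy $\eta'$. The map $\sigma(a,b)=\Gamma(b\mid a)/Q(b)$, set to zero where $Q(b)=0$, is a score. Redefine $\iota_t=C$ for steps taken after the prefix is complete. Except with probability $e^{-\Omega(S)}$, we have $\sum_{t\le S}\iota_t\ge(1-\eta')CS$.

Suppose that this inequality holds and the prefix is incomplete at time $S$. Then $\mathrm{Ev}(W,R)\ge(1-\eta')CS$, so the prefix has length at least $(1-3\eta')\kappa S-O(\log N)$. For small $\eta'$ and the stated budget, this is at least $T$, a contradiction.

For a random-seed generator, choose symbols $a,a'$ with $\Gamma(\cdot\mid a)\ne\Gamma(\cdot\mid a')$. They exist because $C>0$. During the first $O(\log N)$ steps, intend $a$ or $a'$ according to a fair coin. The realized symbols are independent, and their common law is not a point mass. With enough such steps, their concatenation $u$ takes each value with probability at most $N^{-2c-3}$.

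By Lemma A.3, we can hard-wire a seed sequence for each of the polynomially many values of $u$, losing at most $N^{-c-1}$ in success on every input. Now apply the fixed-seed result with input $(x,u)$. Enlarging the $O(\log N)$ term makes its failure probability at most $N^{-c-1}$. □

### D.2 Proof of Theorem 4.1(b)

We first allow a random tape visible to all passes. The tape contains the seeds of the noisy generator $G$, which may therefore be treated as deterministic.

Divide the $T$ steps into blocks of length $\ell=\lceil K\log N\rceil$, with the last block possibly shorter. Fix $\gamma>0$, and put $\Delta=(C+\gamma)\ell$ and $J=\lceil N2^\Delta\rceil$. For each block, the tape holds $J$ independent proposals $(\mathbf b,\xi)$. Here $\mathbf b$ has independent symbols from $Q$, and $\xi$ is uniform on $[0,1]$. Write $Q(\mathbf b)$ for the product probability.

Given the simulated transcript $\mathbf r$, the next block of the noisy run has law
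$$\pi(\mathbf b)=\prod_i\Gamma\big(b_i\mid G(x,\mathbf r\mathbf b_{<i})\big).$$
Accept a proposal if $\xi\le2^{-\Delta}\pi(\mathbf b)/Q(\mathbf b)$. The clean generator writes the index of the first accepted proposal, or the first index if none is accepted.

Let $\nu=\min(\pi,2^\Delta Q)$, and let $Z$ be its total mass. By (3), $1-Z\le e^{-\Omega(\gamma^2\ell)}$. A proposal equals $\mathbf b$ and is accepted with probability $2^{-\Delta}\nu(\mathbf b)$. So no proposal is accepted with probability at most $e^{-NZ}$, and the first accepted proposal has law $\nu/Z$. Both $\nu/Z$ and $\pi$ dominate $\nu$, so their total variation distance is at most $1-Z$. Couple the two processes block by block. For a large constant $K$, they produce the same transcript except with probability $N^{-c-1}$.

For a fixed tape, the simulation is a wrapper. Completed indices give $\mathbf r$ by lookup. Parallel calls to $G$ give the intended symbols along each of the polynomially many proposals. Acceptance of a fixed proposal is a function of these $O(\log N)$ symbols.

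Finally, Lemma A.3 replaces the tape by a uniform choice among polynomially many hard-wired tapes, with a further loss of at most $N^{-c-1}$. The generator records this choice in its first $O(\log N)$ tokens. Its total budget is $\lceil T/\ell\rceil\lceil\log_qJ\rceil+O(\log N)$. For small $\gamma$ and large $K$, this is at most $(1+\eta)\kappa T+O(\log N)$. □

### D.3 Proof of Corollary 4.2

For (a), use Theorem 3.1(a) with the Hamming cost and allowance $\delta$. Failure requires more than $\delta S$ substitutions, and the Chernoff bound gives the claim.

For (b), run the given Transformer over $\mathcal N_\delta$. A run with $e$ substitutions has likelihood ratio
$$(\delta/\varepsilon)^e\big((1-\delta)/(1-\varepsilon)\big)^{S-e}$$
with respect to $\mathcal N_\varepsilon$. Under $\mathcal N_\delta$, this ratio is at most $2^{S(\mathrm{KL}(\delta\|\varepsilon)+\gamma/2)}$ with probability $1-o(1)$, by the law of large numbers. The failure probability over $\mathcal N_\delta$ is therefore at most $2^{-\gamma S/2}+o(1)$. This channel has capacity $\kappa\log q$, so Theorem 4.1(b) applies. □

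### D.4 Proof of Proposition 4.3

For (a), cut the clean chain into chunks of $k=\lceil K\log N\rceil$ tokens. Encode each with a block code of length $\lceil(1+\eta/2)k/\kappa\rceil$. For a large constant $K$, its maximal error is at most $N^{-c}/T$.

A pass decodes all completed blocks by lookup, computes the next chunk by Lemma A.2(d), and intends the next symbol of its codeword. Until the first decoding error, the codewords sent are those of the true chunks. By a union bound, all chunks are decoded correctly with probability at least $1-N^{-c}$. The new extractor performs the same lookups and applies the old extractor.

For the upper bound in (b), encode the $n$ cells directly with the same kind of code. For the lower bound, fix the seeds. Let $\pi_{\mathbf z}$ be the law of the transcript when the column is $\mathbf z$, and let $E_{\mathbf z}$ be the set of transcripts from which the extractor returns $\mathbf z$. With at most $(1-\eta)n/C$ tokens, (3) gives
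$$\pi_{\mathbf z}(E_{\mathbf z})\le2^{(1-\eta/2)n}\,Q(E_{\mathbf z})+e^{-\Omega(n)}.$$
The sets $E_{\mathbf z}$ are disjoint. Averaging over $\mathbf z$ bounds the success probability by $2^{-\eta n/2}+e^{-\Omega(n)}$. □

## E DISCUSSION, LIMITATIONS, AND OPEN PROBLEMS

The results count tokens. The compiled Transformers are non-uniform, and their width grows by a factor $N^{O(1/\eta)}$, so the constructions are not practical designs. They say nothing about whether training finds such behavior.

Noise acts once on each token, between its selection and its storage. The input, the stored transcript, and the computation inside a pass are reliable. In particular, the compiler reproduces any mistake that the clean generator itself makes. Under worst-case noise the final decision must also be read without corruption.

The theorems reduce noisy budgets to clean ones. They do not determine the minimum clean budget for full NLF, which Anonymous (2026) leave open.

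**Open Problem E.1.** Can the worst-case rate be attained by a uniform compiler that increases width by only a polylogarithmic factor?

**Open Problem E.2.** For $T=\omega(\log N)$, can a single polynomial-width family replace the factor $1+\eta$ by $1+o(1)$? If so, what is the optimal second-order term?
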